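# The Task Complexity of Meta-Learning a Subspace Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace meta-learning models task parameters by a union of $K$ subspaces of dimension $m$. Existing theory describes adaptation with a given union, but leaves open whether the union can be learned from few-shot tasks. We answer this question for Gaussian linear regression. With $n$ examples per task, the number of tasks needed for any fixed accuracy is
$$\Big(2+\frac{\sqrt{m\log K}}{n+\log K}\Big)^{\Theta(\log K)},$$
up to factors polynomial in $K$ and the ambient dimension. The upper bound allows any arrangement of the subspaces and any task distribution on them. The lower bound holds for every learner, even on nearly orthogonal subspaces. Polynomial and quasi-polynomial task complexity are thus separated at about $\sqrt{m\log K}$ examples per task. Above this threshold, a one-step form of the MUSML objective attains the best error rate possible with polynomially many tasks. For spherical task coefficients and $m\gtrsim\log K$, we give an algorithm whose running time also has the form above, for every $n\ge1$.

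## 1. Introduction

Meta-learning pools many small tasks in order to learn a new task from few examples. When the tasks are heterogeneous, one shared model or one shared subspace may describe them poorly. Jiang et al. (2022) therefore proposed MUSML, which learns $K$ subspaces of dimension $m$ and adapts each task inside one of them.

Their excess risk bound treats the learned bases as fixed. It contains the distance from the optimal task parameter to the selected subspace. The purpose of meta-training is to make this distance small, and the bound does not say when that is possible. Recovery guarantees are known for one subspace (Tripuraneni et al., 2021) and for $K$ points (Kong et al., 2020). For a subspace mixture, the second moments used in those works reveal the joint span, whose dimension can be $Km$, and need not reveal the individual subspaces.

A task with $n\ll m$ examples cannot be fitted even in the correct subspace, and it may be impossible to tell which subspace it came from. We ask how many such tasks make up for their small size. The answer is governed by
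$$n_\star=\sqrt{m\log K}+\log K .$$

We make four contributions.

(i) A one-step form of the MUSML objective reaches error $O(n_\star/n)$ with polynomially many tasks.

(ii) For $n\ge\log K$, improving this error by a large factor $r$ takes $r^{\Omega(\log K)}$ tasks, whatever the learner.

(iii) At every fixed accuracy, we match this lower bound, up to the constant in the exponent, for all $n\ge1$ and all task distributions. No separation, diversity or minimum weight condition is needed.

(iv) For spherical coefficients and $m\gtrsim\log K$, we attain a bound of the same form in running time. The time is polynomial once $n\gtrsim n_\star$.

The upper bounds (iii) and (iv) extend to classification and other nonlinear tasks when $n\gtrsim\log K$.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. A *form* is a real homogeneous polynomial. We identify a form $f$ of degree $p$ with its symmetric tensor, so that $f(w)=\langle f,w^{\otimes p}\rangle$. The tensor $f[w^l]$ is obtained by contracting $l$ indices with $w$. The rising factorial is $(x)_p=x(x+1)\cdots(x+p-1)$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\tilde O$ hides logarithmic factors.

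## 2. Related Work

**Meta-learning.** Tripuraneni et al. (2021) and Cai et al. (2026) study the estimation of one shared subspace. Kong et al. (2020) learn $K$ separated regression vectors, using some tasks with about $\sqrt K$ examples. Kwon et al. (2026) study in-context learning on subspaces that are orthogonal apart from a common part. To our knowledge, the task complexity of a general subspace mixture has not been determined before. The factor $\sqrt m$ in $n_\star$ has the same origin as the cost of estimating the norm of a regression vector (Kong & Valiant, 2018).

**Subspace clustering.** Algebraic methods use polynomials of degree $K$ (Vidal et al., 2005). Sparse regression and thresholding have guarantees for uniformly distributed points on subspaces of small affinity (Soltanolkotabi & Candès, 2012; Soltanolkotabi et al., 2014; Heckel & Bölcskei, 2015). These methods observe the points accurately enough to classify them. Our results also cover the range in which classification is impossible.

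**Implicit moments.** Liu & Li (2022) and Diakonikolas & Kane (2025) estimate moments of logarithmic order by building small tensor spaces one degree at a time. Tuan & Hiep (2026) and Cao et al. (2026) develop this approach into polynomial-time learners for Gaussian location mixtures and mixtures of regressions. We borrow the recursion and the use of Hermite expansions.

Those algorithms retain the tensor powers of $K$ points. For $K$ subspaces, the powers of order $j$ can span $K\binom{m+j-1}{j}$ dimensions, which is too many. Our algorithm rests on the fact that the suitably normalized moment operator has small Frobenius norm despite this large rank. The moments we decode are sums of powers of quadratic forms, which Bafna et al. (2022) decompose for generic components.

**Other ingredients.** Our test for membership in a union adapts the operator behind the quantum OR lemma (Harrow et al., 2017). Our lower bound uses limited independence from linear codes (Alon et al., 1986). Regev & Vijayaraghavan (2017) match logarithmically many moments to obtain lower bounds for spherical Gaussian mixtures.

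## 3. Methodology

A task has a parameter $w\sim\pi$, where $\pi$ is a distribution on the unit ball of $\mathbb R^d$. It provides $n$ independent examples
$$x\sim\mathcal N(0,I),\qquad y=\langle w,x\rangle+\sigma\xi,\qquad \xi\sim\mathcal N(0,1),$$
where $\sigma\in[0,1]$ is unknown. Throughout, $K\ge2$ and $0<\varepsilon\le1/4$. A *union* $U$ consists of $K$ subspaces of dimension $m$, not necessarily distinct, with orthogonal projectors $P_1,\dots,P_K$. Its risk is
$$\mathcal R(U)=\mathbb E_{w\sim\pi}\operatorname{dist}(w,U)^2 .$$
This is the expected excess prediction error of the best task model in $U$.

We call $\pi$ *realizable* if it is supported on a union. The *task complexity* $T^\star$ is the least $T\ge1$ for which some learner, given $T$ tasks, returns a union of risk at most $\varepsilon$ with probability at least $2/3$, for all realizable $\pi$ and all $\sigma$. Our upper bounds use the quantity
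$$\Psi(t)=\Big(2+\frac{mt}{(n+t)^2}\Big)^t .$$

### 3.1. Estimating Moments from Regression Tasks

Every polynomial in the task parameter can be estimated without bias from one task of any size. Let $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^n$ hold the examples, and put $\tau_p=p/(n+p)$.

**Proposition 3.1.** *Let $f$ be a form of degree $p\ge1$. Draw $g\sim\mathcal N(0,I)$ independently and set*
$$\psi_f=\operatorname{Re}f\big(X^\top Y+i\|Y\|g\big)\big/(n)_p .$$
*Then*
$$\mathbb E[\psi_f\mid w]=f(w),\qquad \mathbb E[\psi_f^2\mid w]\le C^p\sum_{j=0}^p\tau_p^{\,j}\,\|f[w^{p-j}]\|_F^2. \tag{1}$$

For $n=1$ this is a randomized version of the Hermite statistic of Diakonikolas & Kane (2025). The factors $\tau_p^j$ measure the benefit of larger tasks.

### 3.2. Proposed Methods

**A one-step objective.** Let $n\ge2$ and $n_0=\lfloor n/2\rfloor$. Let $z,z'$ be the averages of $yx$ over disjoint training and validation sets of size $n_0$. Define $\hat J(U)$ as the average over the tasks of
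$$\sum_{k=1}^K\omega_k\langle P_kz,z'\rangle,\qquad \omega_k=\frac{\exp(n_0\|P_kz\|^2)}{\sum_l\exp(n_0\|P_lz\|^2)}. \tag{2}$$
To relate this to MUSML, use orthonormal bases and take one gradient step of size $\eta$ from zero on half the squared loss. To first order in $\eta$, the training loss drops by $\eta\|P_kz\|^2$ and the validation loss by $\eta\langle P_kz,z'\rangle$. Maximizing $\hat J$ is therefore the small-step limit of the MUSML objective at temperature $\eta/n_0$.

**A tournament for small tasks.** When $n\ll n_\star$, the weights in (2) are unreliable. We instead assign to each union $U$ a polynomial $h_U$ of logarithmic degree that is small on $U$ and large away from it. Its estimator may have a large variance. For each rival union $V$, we therefore compress $h_U$ to a polynomial $h_{U,V}$ that has the same values on $U\cup V$ and is cheap to estimate. The learner minimizes over $U$ the largest estimated mean of $h_{U,V}$. Appendix A.3 gives the construction.

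**An efficient learner.** We call $\pi$ *spherical* if $w=S_k\theta$ with probability $\alpha_k$, where $\theta$ is uniform on the unit sphere of $\mathbb R^m$ and $S_k\in\mathbb R^{d\times m}$ satisfies $\|S_k\|\le1$. The bases and weights are otherwise arbitrary. Put
$$\Sigma_k=\frac{S_kS_k^\top}{m},\qquad \mu_j=\mathbb E\theta_1^{2j}=\frac{(2j-1)!!}{m(m+2)\cdots(m+2j-2)} .$$

Algorithm 1 first estimates the moments of $\pi$ and stores them as small arithmetic circuits. It uses them to simulate the mixture $\sum_k\alpha_k\mathcal N(0,I+\beta\Sigma_k)$, where $\beta$ is of order $\sqrt{m\log K}$. At a typical point of this mixture, the Hessian of the log-density reveals one subspace. The parameters are specified in Appendix A.5.

**Algorithm 1** Learning a subspace mixture from implicit moments.

**Require:** $K,m,\varepsilon$; degree $t'$, threshold $\lambda$, scale $\beta$.

1. Set $\mathcal F_0=\operatorname{span}\{1\}$.
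2. For $j=1,\dots,t'$:
   - Set $\mathcal E_j=\operatorname{span}\{u_au_bf(u):a,b\le d,\ f\in\mathcal F_{j-1}\}$, and find a nearly orthonormal basis $f_1,\dots,f_D$.
   - On fresh tasks, estimate $x_a=\mu_j^{-1/2}\mathbb Ef_a(w)$ and $G_{ab}=\mu_j^{-1}\mathbb Ef_a(w)f_b(w)$ by Proposition 3.1.
   - Set $\hat\varphi_j=\sum_a\hat x_af_a$.
   - Let $\mathcal F_j$ be spanned by the forms $\sum_av_af_a$, where $v$ is an eigenvector of $\hat G$ with eigenvalue at least $2\lambda$.
3. From the $\hat\varphi_j$, build an approximation $\hat L$ to the density of the simulated mixture relative to $\mathcal N(0,I)$.
4. Draw $\lceil K/\varepsilon^2\rceil$ points by rejection sampling, and compute $\beta^{-1}\nabla^2\log\hat L$ at each.
5. Cluster these matrices by $K$-median in trace norm. **Return** the top $m$-dimensional eigenspaces of the centers.

### 3.3. Analysis

The proofs are collected in Appendix A. The first theorem does not require realizability.

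**Theorem 3.2.** *For every $\pi$, with probability at least $0.9$ over $T$ tasks, every maximizer $\hat U$ of $\hat J$ satisfies*
$$\mathcal R(\hat U)\le9\min_U\mathcal R(U)+\frac{Cn_\star}{n}+\tilde O\Big(\sqrt{\frac{Kmd^3}{T}}\Big).$$

Thus $O(n_\star/\varepsilon)$ examples per task suffice. Smaller tasks can also be used, if there are more of them.

**Theorem 3.3.** *For every $n\ge1$,*
$$T^\star\le md\,\Psi(t)^C,\qquad t=\lceil\varepsilon^{-1}\log(K/\varepsilon)\rceil .$$

The next theorem shows that the additional tasks are necessary.

**Theorem 3.4.** *If $K\ge C$ and $d\ge Cm\log K$, then for every $n\ge1$,*
$$T^\star\ge\Big(\frac{c\,n_\star}{\varepsilon(n+\log K)}\Big)^{c\log K}.$$
*The bound holds even for spherical mixtures with equal weights, in which all principal angles between distinct subspaces have cosine at most $1/10$.*

For fixed $\varepsilon$, the degree in Theorem 3.3 is $\Theta(\log K)$. Combining the two theorems gives our main result.

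**Corollary 3.5.** *Let $K\ge C$, $d\ge Cm\log K$ and $\Lambda=2+n_\star/(n+\log K)$. Then*
$$K^{-C}\Lambda^{c\log K}\le T^\star\le md\,\Lambda^{C_\varepsilon\log K},$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

To interpret these bounds, let $d$ and $n$ be at most polynomial in $K$.

- At fixed accuracy, polynomially many tasks suffice if and only if $n+\log K=\Omega(\sqrt{m\log K})$.
- If $m=O(\log K)$, one example per task meets this condition. If $m=K^{\Omega(1)}$ and $n\le m^{0.49}$, then $T^\star=K^{\Theta(\log K)}$.
- For $n\ge\log K$, the best risk attainable with a sufficiently large polynomial number of tasks is $\Theta(\min\{1,n_\star/n\})$. The constants depend on the degree of the polynomial. The objective (2) attains this rate.

The two learners above rely on global optimization. Algorithm 1 avoids it.

**Theorem 3.6.** *Let $\pi$ be spherical, and suppose that one of the following holds.*

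*(a) $t=\lceil\varepsilon^{-2}\log(K/\varepsilon)\rceil$ and $m\ge Ct/\varepsilon^2$.*

*(b) $\|\Sigma_k-\Sigma_l\|_*\ge\Delta$ for all $k\ne l$ and a known $\Delta\in(0,1]$, $t=\lceil\Delta^{-2}\log(K/\varepsilon)\rceil$ and $m\ge Ct$.*

*For every $n\ge1$, Algorithm 1 uses $(d\Psi(t))^C$ tasks and $n(d\Psi(t))^C$ operations. With probability at least $2/3$, its output satisfies*
$$\mathcal R(\hat U)\le\sum_k\alpha_k\min_l\operatorname{tr}\big((I-\hat P_l)\Sigma_k\big)\le\varepsilon .$$

Operations are counted in real arithmetic, with random sampling and polynomial-cost eigendecomposition available. Case (a) allows any arrangement of the subspaces. In case (b) with constant $\Delta$, the cost is polynomial in $K,d,1/\varepsilon$ at $n\asymp\sqrt{m\log(K/\varepsilon)}$. Below the threshold, at fixed accuracy, the cost is within a polynomial of the number of tasks that Theorem 3.4 forces any learner to read, up to factors polynomial in $K$ and $d$.

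Theorems 3.3 and 3.6 use the regression model only through (1). They therefore extend to other tasks.

**Proposition 3.7.** *Suppose that a task provides $n$ independent vectors with mean $w\sim\pi$ and covariance at most $CI$. If $n\ge Ct$, then Theorems 3.3 and 3.6 hold for these observations.*

For example, let $x$ be Gaussian and $|y|\le1$. Let the law of $y$ depend on $x$ through a single direction, by an unknown link that may change with the task. Then $yx$ has covariance at most $I$, and its mean is a multiple of that direction. Theorem 3.3 learns a union containing these directions, with each task's error weighted by $\|\mathbb E[yx]\|^2$. For a general differentiable model, the vectors can be loss gradients at a shared initialization. The guarantee then concerns subspaces containing the mean task gradients.

## 4. Conclusion

We determined the number of tasks needed to meta-learn a subspace mixture at fixed accuracy, up to polynomial factors and the constant in the exponent. The transition occurs at about $\sqrt{m\log K}$ examples per task, and above it a one-step MUSML objective has the optimal rate. Two questions remain open. The dependence of the exponent on $\varepsilon$ is not determined, and our efficient algorithm requires spherical coefficients and $m\gtrsim\log K$.

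## A. Proofs

We use four standard facts.

**(F1)** Forms satisfy $\|fh\|_F\le\|f\|_F\|h\|_F$. For a standard complex Gaussian vector $\zeta$, the mean $\mathbb Ef(\zeta)\overline{h(\zeta)}$ equals $p!\langle f,h\rangle$ if both degrees are $p$, and zero if the degrees differ.

**(F2)** For integers $x,p\ge1$, we have $(x)_p\ge((x+p)/2e)^p$. This follows from $x+i\ge(i+1)(x+p-1)/p$ for $0\le i<p$.

**(F3)** For $0<\delta\le1/2$, there is a $\delta$-net of at most $(C/\delta)^{Kmd}$ unions, where distance is the largest spectral distance between corresponding projectors. This is the volume bound applied to orthonormal bases.

**(F4)** We have $2^t\le\Psi(t)$, and $\Psi(at)\le\Psi(t)^{a(1+\log_2a)}$ for $a\ge1$. Hence it suffices to prove Theorems 3.3 and 3.6 with risk $C\varepsilon$ and degree $Ct$.

### A.1. Proof of Propositions 3.1 and 3.7

Fix $w$ and put $s^2=\|w\|^2+\sigma^2\le2$. The case $s=0$ is trivial. Conditioning the Gaussian design on $Y$ gives
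$$X^\top Y=\chi^2w+s\chi h,\qquad \chi=\|Y\|/s, \tag{3}$$
where $\chi^2$ is chi-squared with $n$ degrees of freedom and $h\sim\mathcal N(0,I-ww^\top/s^2)$ is independent of $\chi$.

Write $g=h'+Zw/s$, where $h'$ is a copy of $h$ and $Z\sim\mathcal N(0,1)$, all independent. The argument of $f$ in $\psi_f$ becomes $\chi(\chi+iZ)w+s\chi(h+ih')$. The value of $f$ there is
$$\sum_{j=0}^p\binom pj\chi^p(\chi+iZ)^{p-j}s^j\big\langle f[w^{p-j}],(h+ih')^{\otimes j}\big\rangle. \tag{4}$$
The vector $h+ih'$ is circularly symmetric. Given $\chi$ and $Z$, the terms are therefore orthogonal, and those with $j\ge1$ have mean zero.

The term $j=0$ has mean $f(w)\,\mathbb E[\chi^p\mathrm{He}_p(\chi)]$, where $\mathrm{He}_p(r)=\mathbb E(r+iZ)^p$ is the Hermite polynomial. Integrating by parts $p$ times gives
$$\int_0^\infty r^{n+p-1}\mathrm{He}_p(r)e^{-r^2/2}dr=(n)_p\int_0^\infty r^{n-1}e^{-r^2/2}dr .$$
The boundary terms vanish because $n\ge1$. Thus $\psi_f$ is unbiased.

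By (F1), the $j$th term of (4) has second moment at most
$$4^p\cdot\mathbb E(\chi^2+Z^2)^{2p-j}\cdot4^jj!\,\|f[w^{p-j}]\|_F^2 .$$
The expectation is at most $(5(n+p))^{2p-j}$. Dividing by $(n)_p^2$, and using (F2) and $j!\le p^j$, proves (1).

For Proposition 3.7, all degrees used satisfy $p\le n$. Take $p$ disjoint groups of $\lfloor n/p\rfloor$ vectors, with averages $z_1,\dots,z_p$, and set $\psi_f=\langle f,z_1\otimes\dots\otimes z_p\rangle$. This is unbiased. Since $\mathbb Ez_az_a^\top\preceq ww^\top+C\tau_pI$, expanding the tensor power gives (1). By polarization, $\psi_f$ can be computed from $2^p$ values of $f$, which fits in the stated time. □

### A.2. Proof of Theorem 3.2

We may assume $n_0\ge3$, since otherwise the bound exceeds one. By (3), $z=aw+bh$ with $a=\chi^2/n_0$ and $b=s\chi/n_0$. The variable $a$ is independent of $(w,h)$, and
$$\mathbb Ea=1,\qquad \mathbb Ea^{-1}\le3,\qquad b^2/a\le2/n_0 .$$

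Fix $U$. Put $r_k=(I-P_k)w$ and $D_k=\|r_k\|$, and define
$$G=\max_k\frac{|\langle h,r_k\rangle|}{D_k},\qquad H=\max_k\big|\|P_kh\|^2-m\big|,$$
with $0/0=0$. Each $\|P_kh\|^2$ is a weighted chi-squared variable whose $m$ weights lie in $[0,1]$ and sum to at least $m-1$. Gaussian and chi-squared tail bounds give $\mathbb EG^2\le C\log K$ and $\mathbb EH\le Cn_\star$.

Let $J=\mathbb E\hat J$ and $A=\mathbb E[a\sum_k\omega_kD_k^2]$. Since $z'$ has conditional mean $w$,
$$\mathbb E\|w\|^2-J(U)=\mathbb E\sum_k\omega_k\big(aD_k^2+b\langle h,r_k\rangle\big).$$
Using $bD_kG\le aD_k^2/2+G^2/n_0$, we obtain
$$A/2-Cn_\star/n\le\mathbb E\|w\|^2-J(U)\le3A/2+Cn_\star/n. \tag{5}$$

Clearly $A\ge\mathcal R(U)$. For an upper bound, note that up to a term independent of $k$,
$$\|P_kz\|^2=-a^2D_k^2-2ab\langle h,r_k\rangle+b^2(\|P_kh\|^2-m),$$
and that $2abD_kG\le a^2D_k^2/2+2b^2G^2$. Softmax weights satisfy
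$$\sum_k\omega_k\|P_kz\|^2\ge\max_k\|P_kz\|^2-(\log K)/n_0 .$$
Therefore
$$\tfrac12a^2\sum_k\omega_kD_k^2\le\tfrac32a^2\min_kD_k^2+\frac{\log K}{n_0}+2b^2(2G^2+H).$$
Dividing by $a/2$ and taking expectations gives $A\le3\mathcal R(U)+Cn_\star/n$. Together with (5), this yields
$$\mathcal R(\hat U)\le9\min_U\mathcal R(U)+Cn_\star/n+4\sup_U|\hat J(U)-J(U)| .$$

It remains to bound the supremum. The expression (2) is bounded by $\|z\|\|z'\|$ and is $(1+2n\|z\|^2)\|z\|\|z'\|$-Lipschitz in the projectors. By (3), $\|z\|/\sqrt d$ has an exponential tail with absolute constants. Replace (2) by zero when $\|z\|$ or $\|z'\|$ exceeds $C\sqrt d\log(2dT)$. With probability $0.99$ this affects no observed task, and it changes $J$ by at most $1/T$. Hoeffding's inequality over an $(ndT)^{-C}$-net from (F3) then bounds the supremum by $\tilde O(d\sqrt{Kmd/T})$. □

### A.3. Proof of Theorem 3.3

By (F4), we may take $t=\lceil\varepsilon^{-1}\log(K/\varepsilon^2)\rceil$. All points $w$ below lie in the unit ball.

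**A polynomial test.** Add a coordinate vector $e$ to $\mathbb R^d$, and define
$$\rho_w=ww^\top+(1-\|w\|^2)ee^\top,\qquad Q_k=P_k+ee^\top .$$
Then $\rho_w$ is positive semidefinite with trace one, and $\operatorname{tr}(Q_k\rho_w)=1-\|(I-P_k)w\|^2$. Set
$$O=\Big(I+\varepsilon^{-1}\sum_kQ_k^{\otimes t}\Big)^{-1},\qquad h_U(w)=\operatorname{tr}(O\rho_w^{\otimes t})\ge0 .$$

If $P_kw=w$, then $\rho_w^{\otimes t}$ is supported in the range of $Q_k^{\otimes t}$. Since $O\preceq(I+\varepsilon^{-1}Q_k^{\otimes t})^{-1}$, this gives $h_U(w)\le\varepsilon$.

We also have $O\succeq I-\varepsilon^{-1}\sum_kQ_k^{\otimes t}$. If $\operatorname{dist}(w,U)^2\ge\varepsilon$, it follows that $h_U(w)\ge1-Ke^{-\varepsilon t}/\varepsilon\ge1-\varepsilon$. Thus
$$h_U\le\varepsilon\ \text{ on }U,\qquad \operatorname{dist}(w,U)^2\le h_U(w)+\varepsilon\ \text{ for all }w. \tag{6}$$

Expand each factor of $\rho_w^{\otimes t}$ as $ww^\top+ee^\top-\|w\|^2ee^\top$. Each of the $3^t$ resulting terms of $h_U$ equals $\pm\|w\|^{2b}\langle w^{\otimes a},O'w^{\otimes a}\rangle$, with $a+b\le t$ and $\|O'\|\le1$. Writing $\|w\|^{2b}=\langle w^{\otimes b},w^{\otimes b}\rangle$, we get
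$$h_U(w)=\sum_{s=0}^t\langle w^{\otimes s},A_sw^{\otimes s}\rangle,\qquad \sum_s\|A_s\|\le3^t .$$

**Compression.** For a second union $V$, let $W_s=\operatorname{span}\{v^{\otimes s}:v\in U\cup V\}$, with projector $\Pi_s$. Its dimension is at most $2K\binom{m+s-1}{s}$. Define $h_{U,V}$ by replacing each $A_s$ with $B_s=\Pi_sA_s\Pi_s$. Then $h_{U,V}=h_U$ on $U\cup V$. Both polynomials are $2t3^t$-Lipschitz on the ball.

Let $f(w)=\langle w^{\otimes s},B_sw^{\otimes s}\rangle$. Let $B_s^{a,b}$ be the matrix obtained from $B_s$ by contracting all but $a$ row indices and $b$ column indices with $w$. The tensor $f[w^{2s-j}]$ is an average of index permutations of such matrices with $a+b=j$.

We have $\|B_s^{a,b}\|\le3^t$. Contracting $v^{\otimes s}$ gives a multiple of $v^{\otimes a}$, so the columns of $B_s^{a,b}$ lie in $W_a$ and its rows lie in $W_b$. Its rank is thus at most $2K\binom{m+i-1}{i}$, where $i=\lfloor j/2\rfloor$. Hence
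$$\|f[w^{2s-j}]\|_F^2\le2K9^t(m+t)^i/i! .$$

Put $\tau=\tau_{2t}\le1$. By (1), $h_{U,V}(w)$ has an unbiased estimator with second moment at most
$$KC^t\sum_{i=0}^t\frac{(\tau^2(m+t))^i}{i!}\le KC^te^t\Big(1+\frac{\tau^2m}{t}\Big)^t\le\Psi(t)^C .$$
The first inequality uses $\tau^2(m+t)\le t(1+\tau^2m/t)$ and $\sum_it^i/i!\le e^t$.

**The tournament.** Take a $\delta$-net from (F3) with $\delta=\varepsilon/(2t3^t)$. By Chebyshev's inequality and medians of independent averages, $md\,\Psi(t)^C$ tasks estimate every $\mathbb Eh_{U,V}(w)$, for $U,V$ in the net, within $\varepsilon$. This holds simultaneously with probability at least $2/3$. Let $\hat U$ minimize the largest estimate over $V$.

Let $V^\star$ be a net element within $\delta$ of the true union. Each $w$ in the support of $\pi$ is within $\delta$ of a point of $V^\star$ in the ball. By (6) and the Lipschitz bound, $\mathbb Eh_{V^\star,V}\le2\varepsilon$ for every $V$. The choice of $\hat U$ then gives $\mathbb Eh_{\hat U,V^\star}\le4\varepsilon$.

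The polynomials $h_{\hat U}$ and $h_{\hat U,V^\star}$ agree on $V^\star$, so $\mathbb Eh_{\hat U}\le6\varepsilon$. By (6), $\mathcal R(\hat U)\le7\varepsilon$. □

### A.4. Proof of Theorem 3.4

We may assume that the base of the claimed bound is at least one.

**Construction.** Let $k=\lfloor\log_2K\rfloor$, $L=1000k$ and $t=\lfloor c_0k\rfloor\ge1$, for a small constant $c_0$. Draw a uniform matrix $G\in\mathbb F_2^{L\times k}$.

The probability that some set of at most $2t$ rows is dependent is at most $(eL/2t)^{2t}2^{-k}<1/2$. The probability that some $x\ne0$ gives a sign vector $(-1)^{Gx}$ whose average exceeds $1/10$ in absolute value is at most $2^{k+1}e^{-L/200}<1/2$. Fix a matrix for which neither event occurs.

Take $\sigma=1$ and $r^2=4\varepsilon$. For $b\in\mathbb F_2^L$, let $\pi_b$ be the law of
$$w=r\,a\otimes\theta\in\mathbb R^L\otimes\mathbb R^m,\qquad a=L^{-1/2}(-1)^{Gx+b},$$
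with $x$ uniform in $\mathbb F_2^k$ and $\theta$ uniform on the sphere. This is a spherical mixture on the $2^k\le K$ subspaces $a\otimes\mathbb R^m$, and it has the stated principal angles.

Let $\bar\pi$ be the average of $\pi_b$ over $b$. Under $\bar\pi$ the signs in $a$ are independent, and under $\pi_b$ they are $2t$-wise independent. So the two laws have the same moments through order $2t$. All their odd moments vanish.

**No union fits $\bar\pi$.** Suppose that a random vector $\zeta$ satisfies $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{\|u\|^2/2}$ for all $u$, and let $0\preceq B\preceq I$. Introducing a standard Gaussian $g$ gives
$$\mathbb Ee^{\zeta^\top B\zeta/4}=\mathbb Ee^{\langle g,B^{1/2}\zeta\rangle/\sqrt2}\le\det(I-B/2)^{-1/2}\le e^{\operatorname{tr}B/2}. \tag{7}$$
Under $\bar\pi$, this applies to $\sqrt L\,a$ and to $\sqrt m\,\theta$. Fix a projector $P$ of rank $m$, and put $Z=\|P(a\otimes\theta)\|^2$.

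Suppose first that $m\le L/8$. Given $\theta$, we have $Z=a^\top Ba$ with $0\preceq B\preceq I$ and $\operatorname{tr}B\le m$. By (7), $\mathbb P(Z\ge1/2)\le e^{-L/16}$.

Now suppose that $m>L/8$. Write $Z=\theta^\top B_a\theta$ with $0\preceq B_a\preceq I$. Then $\operatorname{tr}B_a=m\,a^\top\bar Ba$, where $\bar B\succeq0$ has trace one. By (7), $a^\top\bar Ba>1/8$ with probability at most $e^{1/2-L/32}$. For every other $a$, (7) gives $\mathbb P(Z\ge1/2\mid a)\le e^{-m/16}$.

In both cases $\mathbb P(Z\ge1/2)\le3e^{-L/128}\le1/(100K)$. Every union $U$ therefore satisfies
$$\bar\pi\{\operatorname{dist}(w,U)^2<r^2/2\}\le1/100 .$$
If $U$ has risk at most $\varepsilon$ under $\pi_b$, this event has $\pi_b$-probability at least $1/2$. So any fixed union succeeds for at most a $1/50$ fraction of the vectors $b$.

**The task laws are close.** Put $\varrho=r^2/(1+r^2)\le\min\{1/2,4\varepsilon\}$ and $v=w/r$. Consider the reference law in which $x\sim\mathcal N(0,I)$ and $y\sim\mathcal N(0,1+r^2)$ are independent. By Mehler's formula, one example has relative density
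$$\sum_{j\ge0}\frac{\varrho^{j/2}}{j!}\,\mathrm{He}_j\Big(\frac y{\sqrt{1+r^2}}\Big)\mathrm{He}_j(\langle v,x\rangle).$$
The densities of two whole tasks, with directions $v$ and $v'$, thus have inner product
$$(1-\varrho\langle v,v'\rangle)^{-n}=\sum_{p\ge0}\frac{(n)_p}{p!}\varrho^p\langle v^{\otimes p},v'^{\otimes p}\rangle .$$

Under $\pi_b$ and $\bar\pi$, we have $\|\mathbb Ev^{\otimes2l}\|_F^2\le\mu_l$. By the matching of moments, the squared $L^2$ distance between their task densities is at most
$$4\sum_{l\ge t}A_l,\qquad A_l=\frac{(n)_{2l}}{(2l)!}\varrho^{2l}\mu_l .$$
For $l\ge t$,
$$\frac{A_{l+1}}{A_l}=\frac{\varrho^2(n+2l)(n+2l+1)}{(2l+2)(m+2l)}\le\frac{4\varrho^2n^2}{t(m+t)}+2\varrho^2\le\frac34 .$$
The last step uses $\varepsilon n\le cn_\star$, with $c$ small in terms of $c_0$. The total variation distance for one task is therefore at most $2\sqrt{A_t}$. By (F2),
$$A_t\le\Big(\frac{e^2\varrho^2(n+2t)^2}{t(m+t)}\Big)^t .$$

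When the data come from $\bar\pi$, the output of a learner succeeds for a uniformly random $b$ with probability at most $1/50$. When they come from $\pi_b$, it must succeed with probability at least $2/3$. Hence $2T\sqrt{A_t}\ge1/2$. Since $t\asymp\log K$ and $\sqrt{t(m+t)}\asymp n_\star$, the theorem follows. □

### A.5. Proof of Theorem 3.6

Omit components of zero weight. Define
$$q_k(u)=\|S_k^\top u\|^2,\qquad \varphi_{k,j}=\mu_j^{1/2}q_k^{\,j},\qquad \varphi_j=\sum_k\alpha_k\varphi_{k,j}.$$
Since $\mathbb E[\langle w,u\rangle^{2j}\mid k]=\mu_jq_k(u)^j$, the tensor of $\varphi_{k,j}$ is $\mu_j^{-1/2}\mathbb E[w^{\otimes2j}\mid k]$. The first lemma shows that raising the degree does not amplify errors.

**Lemma A.1.** *Every form $f$ of degree $2j$ satisfies $\|q_kf\|_F^2\le(\mu_j/\mu_{j+1})\|f\|_F^2$. In particular, $\|\varphi_{k,j}\|_F\le1$.*

*Proof.* On forms of degree $p$, use the inner product $p!\langle\cdot,\cdot\rangle$. Under it, multiplication by $u_a$ is adjoint to $\partial_a$. Let $A=S_kS_k^\top$, and let $R$ be multiplication by $u^\top Au$. The product rule gives
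$$R^*Rf=RR^*f+2\operatorname{tr}(A^2)f+4\langle A^2u,\nabla f\rangle .$$
We have $\operatorname{tr}A^2\le m$ and $A^2\preceq I$. By Euler's identity, the last operator is at most $8j$ on degree $2j$.

Let $r_j$ be the squared norm of $R$ on that degree, with $r_{-1}=0$. Then $r_j\le r_{j-1}+2m+8j$, so $r_j\le(2j+2)(m+2j)$. Returning to the Frobenius norm divides this by $(2j+1)(2j+2)$, and $(m+2j)/(2j+1)=\mu_j/\mu_{j+1}$. □

**Lemma A.2.** *Let $t'\le m$, $0<\delta<1$ and $\lambda=\delta^2/(100t'^2K)$. Step 2 of Algorithm 1 can be run with $N=(dK\Psi(t')/\delta)^C$ tasks and $nN$ operations. With probability at least $0.99$, it returns circuits of size at most $N$ with $\|\hat\varphi_j-\varphi_j\|_F\le\delta$ for all $j\le t'$.*

*Proof.* Consider level $j$, and let $D=\dim\mathcal E_j\le d^2\dim\mathcal F_{j-1}$.

*The basis.* By (F1), $\operatorname{Re}f(\zeta)\overline{h(\zeta)}/(2j)!$ is unbiased for $\langle f,h\rangle$. For unit forms, its second moment is at most $\binom{4j}{2j}\le16^j$. Average it over $CD^216^jt'/\lambda^2$ Gaussian draws. With probability $1-1/(400t')$, the resulting inner product on $\mathcal E_j$ is within $\lambda/2$ of the true one in operator norm.

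Orthonormalize the spanning set in this empirical inner product. The basis defines a bijection $B:\mathbb R^D\to\mathcal E_j$ with $\|B^*B-I\|\le\lambda$. Consequently, $BB^*$ is within $\lambda$ of the projector onto $\mathcal E_j$.

*The estimates.* For independent $w,w'\sim\pi$,
$$\big\|\mathbb Ew^{\otimes l}(w^{\otimes l})^\top\big\|_F^2=\mathbb E\langle w,w'\rangle^{2l}\le\mu_l\le(l/m)^l. \tag{8}$$
Hence $\mathbb E\|f[w^l]\|_F^2\le(l/m)^{l/2}\|f\|_F^2$. The forms $f_a$ and $f_af_b$ have norm at most $2$ and degree $p\in\{2j,4j\}$. By (1), their estimators have second moment at most $C^p(\tau_p+\sqrt{p/m})^p$.

Since $j\le m$, we have $\mu_j\ge(j/3em)^j$. After the normalization in Algorithm 1, the second moments are thus at most
$$C^p\Big(1+\frac{\tau_p^2m}{p}\Big)^{p/2}\le C^{4t'}\Big(1+\frac{\tau_{4t'}^2m}{4t'}\Big)^{2t'}\le\Psi(t')^C .$$
Here we used that $\tau_p$ and $(1+x/p)^p$ increase with $p$. Therefore $(D\Psi(t')/\lambda)^C$ tasks give $\|\hat x-x\|\le\lambda$ and a symmetric $\hat G$ with $\|\hat G-G\|\le\lambda$, with probability $1-1/(400t')$.

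*The dimension.* Put $\Gamma=\mu_j^{-1}\mathbb Ew^{\otimes2j}(w^{\otimes2j})^\top$, so that $G=B^*\Gamma B$. By (8),
$$\|\Gamma\|_F^2\le\frac{\mu_{2j}}{\mu_j^2}\le\frac{(4j-1)!!}{((2j-1)!!)^2}\le4^j .$$
This bound does not depend on $m$. Let $V\subseteq\mathbb R^D$ be the retained eigenspace. By Weyl's inequality, its dimension is at most the number of eigenvalues of $G$ that are at least $\lambda$. Thus $\dim\mathcal F_j\le4^{j+1}/\lambda^2$.

The algorithm stops if this bound fails. Each level adds only products and linear combinations of earlier forms, so the costs and circuit sizes are as stated.

*The error.* Let $e_j=\sum_k\alpha_k\operatorname{dist}(\varphi_{k,j},\mathcal F_j)$, so that $e_0=0$. Lemma A.1 gives
$$\operatorname{dist}(\varphi_{k,j},\mathcal E_j)\le\operatorname{dist}(\varphi_{k,j-1},\mathcal F_{j-1}).$$
Hence $\sum_k\alpha_k\|\varphi_{k,j}-BB^*\varphi_{k,j}\|_F\le e_{j-1}+\lambda$. Since $x=B^*\varphi_j$, it follows that $\|\hat\varphi_j-\varphi_j\|_F\le e_{j-1}+3\lambda$.

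By Jensen's inequality, $\Gamma\succeq\alpha_k\varphi_{k,j}\varphi_{k,j}^\top$. Also, $v^\top Gv\le3\lambda$ for all unit $v\in V^\perp$. So the component of $B^*\varphi_{k,j}$ in $V^\perp$ has norm at most $\sqrt{3\lambda/\alpha_k}$. Summing over $k$ gives
$$e_j\le e_{j-1}+\lambda+2\sqrt{3\lambda K}.$$
The choice of $\lambda$ completes the proof. □

We now decode the moments. In case (a), set $\Delta=\varepsilon$. In both cases, let
$$b=C_1\Delta^{-2}\log(K/\varepsilon),\qquad \beta=\sqrt{bm},\qquad t'=\lceil C_2b\rceil,$$
where $C_1$ and $C_2$ are large constants. The hypotheses on $m$ ensure that $m\ge\max\{32b,t'\}$. In case (a), they also give $\beta/m\le\varepsilon$.

Let $\gamma=\mathcal N(0,I)$, let $L_k$ be the density of $\mathcal N(0,I+\beta\Sigma_k)$ relative to $\gamma$, and put
$$L=\sum_k\alpha_kL_k,\qquad \tilde\Sigma_k=\Sigma_k(I+\beta\Sigma_k)^{-1},\qquad H=\beta^{-1}\nabla^2\log L .$$

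**Lemma A.3.** *If $k\sim\alpha$ and $g\sim\mathcal N(0,I+\beta\Sigma_k)$, then $\mathbb E\|H(g)-\tilde\Sigma_k\|_*\le C\varepsilon$.*

*Proof.* Given $g$, draw $l$ from the posterior law of $k$, independently of $k$. Put $\nu_l=\sqrt\beta\,\tilde\Sigma_lg$. Since $L_l(g)\propto\exp(\beta g^\top\tilde\Sigma_lg/2)$, differentiation gives the second-order Tweedie identity
$$H(g)=\mathbb E[\tilde\Sigma_l\mid g]+\operatorname{Cov}(\nu_l\mid g). \tag{9}$$

For indices $a,a'$,
$$\mathbb P(k=a,l=a')=\int\frac{\alpha_aL_a\,\alpha_{a'}L_{a'}}{L}\,d\gamma\le\sqrt{\alpha_a\alpha_{a'}}\int\sqrt{L_aL_{a'}}\,d\gamma .$$
The last integral equals $\prod_i(2\sqrt{x_i}/(1+x_i))^{1/2}$, where the $x_i$ are the generalized eigenvalues of the two covariances. Both covariances lie between $I$ and $2I$. The integral is therefore at most
$$\exp\big(-c\beta^2\|\Sigma_a-\Sigma_{a'}\|_F^2\big)\le\exp\big(-cb\|\Sigma_a-\Sigma_{a'}\|_*^2/2\big),$$
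because the difference has rank at most $2m$. Summing over pairs gives
$$\mathbb P(\|\Sigma_k-\Sigma_l\|_*\ge\Delta)\le Ke^{-cb\Delta^2/2}\le\varepsilon^2 .$$
The resolvent identity gives $\|\tilde\Sigma_k-\tilde\Sigma_l\|_*\le\|\Sigma_k-\Sigma_l\|_*$. So $\mathbb E\|\tilde\Sigma_k-\tilde\Sigma_l\|_*\le3\varepsilon$ in both cases.

Given $k$, the vector $\nu_k$ is a centered Gaussian with mean squared norm $\beta\operatorname{tr}(\tilde\Sigma_k\Sigma_k)\le\beta/m$. By symmetry and the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{tr}\operatorname{Cov}(\nu_l\mid g)=\tfrac12\mathbb E\|\nu_k-\nu_l\|^2\le2\,\mathbb E\big[\|\nu_k\|^2\mathbf 1_{k\ne l}\big]\le\frac{4\beta}{m}\,\mathbb P(k\ne l)^{1/2}.$$
In case (a), $\beta/m\le\varepsilon$. In case (b), $\mathbb P(k\ne l)\le\varepsilon^2$. Either way, the bound is at most $4\varepsilon$, and (9) proves the lemma. □

For a function $F$, write $\mathcal JF=|F|+\beta^{-1/2}\|\nabla F\|+\beta^{-1}\|\nabla^2F\|_*$.

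**Lemma A.4.** *We have $\mathbb E_\gamma L^2\le e^{16b}$. Within the cost of Theorem 3.6, and with probability at least $0.98$, one can build a circuit for a real polynomial $\hat L$ with $\mathbb E_\gamma\mathcal J(\hat L-L)\le3\varepsilon^4$.*

*Proof.* For a form $f$ of degree $p$, let $Wf(g)=\mathbb E_{g'\sim\gamma}f(g+ig')$. This is the usual map to Hermite polynomials of pure degree $p$. It commutes with derivatives and satisfies $\mathbb E_\gamma(Wf)^2=p!\|f\|_F^2$ and $\mathbb E_{g\sim\gamma}Wf(v+g)=f(v)$.

Apply the last identity with $v\sim\mathcal N(0,\beta\Sigma_k)$ to find the Hermite coefficients of $L_k$. This gives
$$L_k=\sum_{j\ge0}W\Big[\frac{(\beta q_k/2m)^j}{j!}\Big]=\sum_{j\ge0}\frac{\kappa_j}{\sqrt{(2j)!}}W\varphi_{k,j},\qquad \kappa_j^2=\Big(\frac bm\Big)^j\frac{(m/2)_j}{j!}.$$
By the binomial series, $\sum_j16^j\kappa_j^2=(1-16b/m)^{-m/2}\le e^{16b}$. Together with Lemma A.1, this bounds $\mathbb E_\gamma L^2$. It also gives $\kappa_j\le e^{8b}4^{-j}$.

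Let $F$ have pure Hermite degree $p\ge1$. Then $\mathbb E\|\nabla F\|^2=p\,\mathbb EF^2$ and $\mathbb E\|\nabla^2F\|_F^2\le p^2\,\mathbb EF^2$. If its Hessian always has rank at most $r$, it follows that
$$\mathbb E_\gamma\mathcal JF\le p\,(2+\sqrt r/\beta)\,(\mathbb E_\gamma F^2)^{1/2}. \tag{10}$$

We make three approximations, each with error at most $\varepsilon^4$.

First, truncate the series at $j=t'$. The terms of $L_k$ depend only on $S_k^\top g$, so (10) applies with $r=m\le\beta^2$. The error is at most $\sum_{j>t'}6j\kappa_j\le\varepsilon^4$.

Second, replace $\varphi_j$ by $\hat\varphi_j$. By (10) with $r=d$, it suffices to apply Lemma A.2 with $\delta=c\varepsilon^4e^{-8b}/\sqrt d$.

Third, replace the expectation in $W$ by the real part of an average over $R$ fixed draws of $g'$. By (F1), the expected squared $L^2(\gamma)$ error for a form $f$ of degree $p$ is at most $2^pp!\|f\|_F^2/R$. Apply this to each $\hat\varphi_j$ and to its first and second derivatives, using $\sum_a\|\partial_af\|_F^2=p^2\|f\|_F^2$. By Markov's inequality, $R=(d\Psi(t))^C$ suffices with probability $0.99$. □

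*Proof of Theorem 3.6.* Condition on the event of Lemma A.4.

**Sampling.** Clip $\hat L$ to $[0,B]$, where $B=e^{16b}/\varepsilon^4$. The clipped function is within $3\varepsilon^4+\mathbb E_\gamma L^2/B\le4\varepsilon^4$ of $L$ in $L^1(\gamma)$. Rejection sampling from $\gamma$ therefore gives a law within total variation $C\varepsilon^4$ of $L\gamma$, using $O(B)$ trials per point on average. By Markov's inequality, capping the total number of trials at a constant multiple of this expected cost adds at most $0.01$ to the failure probability.

**Hessians.** Let $\hat H=\beta^{-1}\nabla^2\log\hat L$. Replace it by zero wherever $\hat L\le0$ or $\|\hat H\|_*>2$. Since $\|\tilde\Sigma_k\|_*\le1$, the second replacement never increases the distance to $\tilde\Sigma_k$, and this distance is now at most $3$.

Write $H=N-MM^\top$, where
$$N=\frac{\nabla^2L}{\beta L}=\mathbb E[\tilde\Sigma_l+\nu_l\nu_l^\top\mid g],\qquad M=\frac{\nabla L}{\sqrt\beta L}=\mathbb E[\nu_l\mid g].$$
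Under $L\gamma$, we have $\mathbb E\operatorname{tr}N=\sum_k\alpha_k\operatorname{tr}\Sigma_k\le1$ and $\mathbb E[\mathcal J(\hat L-L)/L]\le3\varepsilon^4$. So with probability at least $1-4\varepsilon$,
$$\|M\|^2\le\|N\|_*\le1/\varepsilon\qquad\text{and}\qquad \mathcal J(\hat L-L)\le\varepsilon^3L .$$
On this event, replacing $L$ by $\hat L$ changes both $N$ and $MM^\top$ by at most $C\varepsilon^2$ in trace norm.

By Lemma A.3, the $R=\lceil K/\varepsilon^2\rceil$ matrices $\hat H_i$ of step 4 can therefore be coupled with independent labels $k_i\sim\alpha$ so that
$$\mathbb E\|\hat H_i-\tilde\Sigma_{k_i}\|_*\le C\varepsilon .$$

**Clustering.** For each label $k$ that occurs, consider the matrix with that label nearest to $\tilde\Sigma_k$. These centers have $K$-median cost at most $2\sum_i\|\hat H_i-\tilde\Sigma_{k_i}\|_*$. In any finite metric space, $K$-median has a polynomial-time constant-factor approximation (Charikar et al., 2002). Let $Z_1,\dots,Z_K$ be its centers.

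The empirical label frequencies have expected $\ell_1$ distance at most $\sqrt{K/R}\le\varepsilon$ from $\alpha$. The triangle inequality then gives
$$\mathbb E\sum_k\alpha_k\min_l\|\tilde\Sigma_k-Z_l\|_*\le C\varepsilon .$$

Let $\hat P_l$ project onto the top $m$ eigenvectors of $Z_l$. Let $P_k$ be a projector of rank $m$ whose range contains that of $S_k$. Since $\operatorname{tr}(P_kZ_l)\le\operatorname{tr}(\hat P_lZ_l)$ and $\Sigma_k\preceq2\tilde\Sigma_k$,
$$\operatorname{tr}\big((I-\hat P_l)\Sigma_k\big)\le2\operatorname{tr}\big((P_k-\hat P_l)(\tilde\Sigma_k-Z_l)\big)\le2\|\tilde\Sigma_k-Z_l\|_* .$$
The left side is the mean squared distance from component $k$ to the $l$th returned subspace. Markov's inequality gives the claimed bound with $C\varepsilon$ in place of $\varepsilon$, with overall probability at least $2/3$. Rescaling $\varepsilon$ and applying (F4) completes the proof. □
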